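# The Price of Inexact Direction Finding in Conditional Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study conditional gradient methods whose $k$th linear subproblem is solved with a prescribed relative accuracy $\sigma_k\in\,]0,1]$. The methods are deterministic, solve $N$ subproblems in dimension at least $2N+1$, and stay in the convex hull of the points obtained. For minimizing $\|x\|^2$ over a compact convex subset of the unit ball containing the origin, we prove that the best worst-case error is exactly $\big(1+\sum\sigma_k/(2-\sigma_k)\big)^{-1}$. It is attained by an algorithm that starts each subproblem from the previous answer. We also find the exact value for methods that pose the subproblem in the usual way. It is of order $(1+\sum\sigma_k^2)^{-1}$. Next we consider pseudo-convex problems with upper curvature $\mu$, diameter $d$, quasar-convexity constant $\theta$ and initial error at most $\mu d^2$. Their optimal error is of order $\mu d^2/(\theta^2S)$ whenever $S\ge\theta^{-8}$, where $S=\sum\sigma_k^2$ for the usual subproblems and $S=\sum\sigma_k$ for arbitrary ones.

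**Keywords** Conditional gradient method · Inexact oracle · Pseudo-convex function · Lower bound · Warm start · Rate of convergence

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

The conditional gradient method of Frank and Wolfe [1] finds a descent direction by minimizing a linear function over the feasible set. Its many variants are surveyed in [2]. We discuss only work bearing on the accuracy of this subproblem and on lower bounds.

In [3], Gabidullina introduced the adaptive conditional gradient method (or, briefly, ACGM) for pseudo-convex objectives. One of its main features is that the linear subproblem may be stopped once a fraction $\sigma_k\ge\sigma$ of the possible decrease has been achieved. Assuming that $\theta(f(x_k)-f^*)\le\langle\nabla f(x_k),x_k-x^*\rangle$ along the iterates, Theorem 3.4 of [3] gives the rate $O(1/k)$. The constant in its proof grows like $\theta^{-2}\sigma^{-2}$. Projection of the origin onto a polyhedron is proposed there as an application.

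The same factors occur elsewhere. In [4], Temlyakov bounded the squared error of the weak relaxed greedy algorithm by $O\big((1+\sum\sigma_k^2)^{-1}\big)$. In [5], relative accuracy $\sigma$ was shown to slow the Frank–Wolfe method by at most the factor $\sigma^{-2}$. In [6], the subproblem is replaced by a weak separation oracle, which can be implemented by repeated augmentation steps. In [7], Martínez-Rubio obtained the rate $O(\theta^{-2}k^{-1})$ for $\theta$-quasar-convex functions and exact subproblems.

For exact subproblems and convex objectives, the order $1/k$ cannot be improved [8,9]; see [10] for strongly convex sets. In [11], an error of order $\theta^{-2}k^{-2}$ was shown to be unavoidable after $k$ gradient evaluations of a quasar-convex function. Recently, Sinha [12] and Weibel, Gaillard, Koolen and Taylor [13] proved tight lower bounds for online learning with exact linear minimization. None of these results decides whether the factors $\sigma^{-2}$ and $\theta^{-2}$ in front of $1/k$ are necessary, and we know of no other work that does.

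Our contributions concern methods that stay in the convex hull of the starting point and the answers received. A method is called *standard* if it measures the decrease of the linear function from the point at which the gradient was taken, as ACGM does. Unless stated otherwise, the methods are deterministic and the dimension is at least $2N+1$.

First, we determine the optimal error for minimizing $\|x\|^2$ over sets that contain the origin and lie in the unit ball. For every $N$ and every sequence of accuracies, it equals
$$\Big(1+\sum_{k=1}^N\frac{\sigma_k}{2-\sigma_k}\Big)^{-1}.$$
For constant accuracy and unrestricted dimension, neither randomization nor knowledge of the set lowers this value. The exact value for standard methods is given by a scalar recursion and has order $(1+\sum\sigma_k^2)^{-1}$.

Second, we treat the pseudo-convex problems of [3] with the quadratic form of Condition A, a compact feasible set and a normalized initial error. We find the optimal joint dependence on $\theta$ and the accuracies, up to absolute constants, once the relevant sum of accuracies is at least $\theta^{-8}$. For constant accuracy and large $N$, the factor $\theta^{-2}\sigma^{-2}$ of [3] is optimal among standard methods. Among all methods in our model, the optimal factor is $\theta^{-2}\sigma^{-1}$.

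Section 2 describes the model and a rule for producing unfavorable answers. Section 3 treats the projection problem, and Sect. 4 treats pseudo-convex objectives. Section 5 contains the conclusions.

## 2 Definitions and Preliminaries

We consider the problem
$$\min_{x\in D}f(x),\tag{1}$$
where $D\subset\mathbb R^n$ is compact and convex and $f$ is continuously differentiable with gradient $g$. We write $x_0\in D$ for the starting point, $f^*$ for the optimal value and $D^*$ for the solution set. The norm is Euclidean, and $s_+=\max\{s,0\}$. Recall that $f$ is pseudo-convex if $\langle g(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.

The accuracies $\sigma_1,\dots,\sigma_N\in\,]0,1]$ are fixed in advance. Put
$$\rho_k=1-\sigma_k,\qquad \tau_k=\frac{\sigma_k}{2-\sigma_k},\qquad m_k=1+\sum_{i=1}^k\tau_i,\qquad S_1=\sum_{k=1}^N\sigma_k,\qquad S_2=\sum_{k=1}^N\sigma_k^2 .$$

**Definition 2.1** (*admissible answer*) The $k$th call of the linear solver consists of a vector $c_k\in\mathbb R^n$ and a base point $b_k\in D$. An answer $y_k\in D$ is admissible if $\langle c_k,y_k-b_k\rangle\le\sigma_k\min_{x\in D}\langle c_k,x-b_k\rangle$, that is,
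$$\langle c_k,y_k\rangle\le\rho_k\langle c_k,b_k\rangle+\sigma_k\min_{x\in D}\langle c_k,x\rangle.\tag{2}$$

**Definition 2.2** (*feasible and standard methods*) Let $H_k=\operatorname{conv}\{x_0,y_1,\dots,y_k\}$. A feasible method is given $x_0$, the accuracies and the parameters of the problem class. After $k$ calls it also knows $y_1,\dots,y_k$, and it may evaluate $f$ and $g$ anywhere in $H_k$ at no cost. It chooses arbitrary vectors $c_k$, base points $b_k\in H_{k-1}$, and an output $x_N\in H_N$. It is standard if $c_k=g(b_k)$ for all $k$.

A guarantee for a method must hold for all admissible answers. The restriction to $H_k$ is natural, since the first $k$ answers remain admissible if $D$ is replaced by $H_k$.

ACGM is standard, and so are its versions with exact line search or with full minimization over $H_k$. Rule (13) of [3] also accepts any answer achieving a prescribed absolute decrease. Every answer satisfying (2) satisfies that rule, so our lower bounds apply to it as well.

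**Definition 2.3** (*problem class*) For $\mu,d>0$ and $\theta\in\,]0,1]$, the class $\mathcal P(\mu,d,\theta)$ consists of the problems (1) such that:

(a) $f$ is pseudo-convex, $\operatorname{diam}D\le d$, and $f(x_0)-f^*\le\mu d^2$;

(b) Condition A of [3] holds with exponent two: for $x,y\in D$ and $\alpha\in[0,1]$,
$$f(\alpha x+(1-\alpha)y)\ge\alpha f(x)+(1-\alpha)f(y)-\alpha(1-\alpha)\mu\|x-y\|^2;$$

(c) $\theta(f(x)-f^*)\le\langle g(x),x-x^*\rangle$ for all $x\in D$ and $x^*\in D^*$.

By [3, Sect. 2], condition (b) holds if $g$ is $2\mu$-Lipschitz, and it implies
$$f(y)\le f(x)+\langle g(x),y-x\rangle+\mu\|y-x\|^2,\qquad x,y\in D.\tag{3}$$

Most of our examples follow one scheme. Let $e_0,\dots,e_N$ be orthonormal and $V_k=\operatorname{span}\{e_0,\dots,e_k\}$. Take $x_0,p_0\in V_0$ and points $p_k,z_k\in p_{k-1}+\mathbb Re_k$ for $1\le k\le N$. Define
$$a_0=x_0,\qquad a_k=\rho_kv_k+\sigma_kz_k,\qquad A_k=\operatorname{conv}\{a_0,\dots,a_k\},\qquad D=\operatorname{conv}(A_N\cup\{p_N\}),\tag{4}$$
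where the points $v_k\in A_{k-1}$ are still to be chosen.

**Lemma 2.1** (Unfavorable answers) *Let $c\perp e_k,\dots,e_N$, $b\in A_{k-1}$ and $\langle c,v_k\rangle\le\langle c,b\rangle$. Let $a_i$ be the first minimizer of $\langle c,\cdot\rangle$ among $a_0,\dots,a_{k-1}$. Then the following answer to the $k$th call $(c,b)$ is admissible: $a_i$ if $\langle c,a_i\rangle\le\langle c,p_{k-1}\rangle$, and $a_k$ otherwise.*

***Proof*** Put $\zeta=\min\{\langle c,a_i\rangle,\langle c,p_{k-1}\rangle\}$. For $l\ge k$ we have $\langle c,z_l\rangle=\langle c,p_l\rangle=\langle c,p_{k-1}\rangle$. Induction in (4) gives $\langle c,a_l\rangle\ge\zeta$ for all $l$. Hence $\min_D\langle c,\cdot\rangle=\zeta$. In the first case, $a_i$ is an exact minimizer. In the second,
$$\langle c,a_k\rangle=\rho_k\langle c,v_k\rangle+\sigma_k\zeta\le\rho_k\langle c,b\rangle+\sigma_k\zeta.\qquad\square$$

These answers keep $H_k\subseteq A_k$, and the $k$th answer does not involve $e_{k+1},\dots,e_N$. We may therefore choose the vectors $e_k$ while a deterministic method is running, as in the resisting oracles of Nemirovski and Yudin [14].

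## 3 Warm-Started Algorithm and Its Exact Optimality

In this section, a *projection problem* is a problem (1) with
$$f(x)=\|x\|^2,\qquad 0\in D\subseteq\{x:\|x\|\le1\}.$$
The task is thus to exhibit a convex combination of the starting point and the answers that has small norm.

The following algorithm starts the solver from its previous answer. Put $\beta_k^\pm=(1\pm\tau_k)/2$.

**Algorithm**

Step 0 Set $u_0=y_0=x_0$ and $k=1$.

Step 1 Put $c_k=u_{k-1}-\beta_k^-y_{k-1}$ and $b_k=y_{k-1}$. Obtain an answer $y_k$ satisfying (2).

Step 2 Put $u_k=c_k+\beta_k^+y_k$ and $x_k=u_k/m_k$.

Step 3 If $k=N$, stop. Otherwise, increase $k$ by one and return to Step 1.

**Theorem 3.1** (Rate of the warm-started algorithm) *The algorithm is a feasible method, and on every projection problem it gives $\|x_N\|^2\le1/m_N$.*

***Proof*** We have
$$\beta_k^+-\beta_k^-=(\beta_k^+)^2-(\beta_k^-)^2=\tau_k,\qquad \beta_k^-=\rho_k\beta_k^+.$$
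With the conventions $\beta_0^+=1$ and $\beta_{N+1}^-=0$,
$$u_N=\sum_{k=0}^N(\beta_k^+-\beta_{k+1}^-)y_k .$$
The coefficients sum to $m_N$. They are nonnegative because $\beta_k^+\ge1/2\ge\beta_{k+1}^-\ge0$. Hence $x_N\in H_N$.

Since $0\in D$, inequality (2) gives $\beta_k^+\langle c_k,y_k\rangle\le\beta_k^-\langle c_k,y_{k-1}\rangle$. Expanding the squared norms of $u_k=c_k+\beta_k^+y_k$ and $u_{k-1}=c_k+\beta_k^-y_{k-1}$, we obtain
$$\|u_k\|^2-(\beta_k^+)^2\|y_k\|^2\le\|u_{k-1}\|^2-(\beta_k^-)^2\|y_{k-1}\|^2 .$$
Summation yields
$$\|u_N\|^2\le\sum_{k=0}^N\big((\beta_k^+)^2-(\beta_{k+1}^-)^2\big)\|y_k\|^2\le m_N,$$
as these coefficients are also nonnegative and sum to $m_N$. It remains to divide by $m_N^2$. □

**Theorem 3.2** (Exact lower bound for feasible methods) *Let $n\ge2N+1$. For every deterministic feasible method, there are a projection problem on a polytope and admissible answers for which $\|x_N\|^2\ge1/m_N$.*

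***Proof*** Use (4) with $x_0=e_0$, $p_k=0$, $z_k=\tau_k^{-1/2}e_k$ and $v_k=b_k$. At the $k$th call, choose the unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},c_1,\dots,c_k$, and answer as in Lemma 2.1. Then $c_k\perp e_k,\dots,e_N$, so all answers are admissible for the final set $D$.

Since $\sigma_k^2/\tau_k=1-\rho_k^2$, induction gives
$$\|a_k\|^2=\rho_k^2\|b_k\|^2+1-\rho_k^2\le1.$$
Thus $D$ lies in the unit ball and contains $p_N=0$.

The vector $w=e_0+\sum_{k=1}^N\sqrt{\tau_k}\,e_k$ satisfies $\langle w,x_0\rangle=\langle w,z_k\rangle=1$. Hence $\langle w,x\rangle=1$ on $A_N$, and $\|x_N\|^2\ge\|w\|^{-2}=1/m_N$. □

***Remark 3.1*** (Interpretation) For $\sigma_k\equiv1$ we recover the value $1/(N+1)$, familiar from greedy approximation [15] and the simplex example [8]. In general, $m_N$ is the magnitude of a chain of points with consecutive distances $\ln(1/\rho_k)$, as computed by Leinster and Willerton [16]. The coefficients of $u_N$ form its weighting.

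For constant accuracy, one polytope defeats all methods, including randomized methods that know it. Up to a diagonal scaling and a translation, it is the base polytope of a polymatroid, and the proof uses Edmonds' greedy rule [17].

**Theorem 3.3** (Lower bound on a known polytope) *Let $\sigma_k\equiv\sigma$ and $\varepsilon>0$. In a sufficiently large dimension, there are a projection problem on a polytope and a rule for admissible answers, depending on the calls made so far, with the following property. For any calls with $b_k\in H_{k-1}$, every $x\in H_N$ satisfies $\|x\|\ge m_N^{-1/2}-\varepsilon$.*

***Proof*** Write $\rho,\tau$ for $\rho_k,\tau_k$, with the convention $0^0=1$. Take $r>N$ and orthonormal $e_0,\dots,e_r$. Put $x_0=z_0=e_0$ and $z_i=\tau^{-1/2}e_i$ for $i\in R=\{1,\dots,r\}$. For $J\subseteq R$, let $D_J$ be the convex hull of the unit vectors
$$\rho^lz_0+\sum_{j=1}^l\sigma\rho^{j-1}z_{i_j},\qquad l\ge0,\quad i_1,\dots,i_l\in J\text{ distinct}.\tag{5}$$
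The coefficients in (5) sum to one. We first construct answers for the set $D_R$.

The solver keeps a set $J$, initially empty, such that $H_{k-1}\subseteq D_J$. Given a call $(c,b)$, put $\delta_i=\langle c,z_0-z_i\rangle$ and $\nu_J(s)=|\{i\in J:\delta_i>s\}|$. A best vector (5) lists the indices with positive $\delta_i$ in decreasing order of $\delta_i$. Therefore
$$\Phi(J):=\max_{x\in D_J}\langle c,z_0-x\rangle=\int_0^\infty\big(1-\rho^{\nu_J(s)}\big)\,ds .$$
Let $i$ maximize $\delta_i$ over $R\setminus J$. Since $\nu_R(s)=\nu_J(s)$ for $s\ge\delta_i$,
$$\Phi(J\cup\{i\})-\Phi(J)=\sigma\int_0^{(\delta_i)_+}\rho^{\nu_J(s)}\,ds\ge\sigma\big(\Phi(R)-\Phi(J)\big).$$
Also $\Phi(J)\ge\langle c,z_0-b\rangle$. Hence a minimizer of $\langle c,\cdot\rangle$ over $D_{J\cup\{i\}}$ satisfies (2) for $D_R$. The solver returns it and adds $i$ to $J$.

After $N$ calls, $|J|=N$. The vector $e_0+\sqrt\tau\sum_{i\in J}e_i$ has inner product one with every point of $D_J$. Thus $\|x\|\ge m_N^{-1/2}$ on $H_N$.

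Let $p$ be the point of $D_R$ nearest to the origin. Averaging the vectors (5) with $l=r$ gives $\|p\|^2\le\rho^{2r}+1/(\tau r)$, which is at most $\varepsilon^2$ for large $r$. For $x\in D_R$ we have $\langle x,p\rangle\ge\|p\|^2$, so $\|x-p\|\le1$. Translating the set, the starting point and the answers by $-p$ preserves (2) and proves the claim. □

We now turn to standard methods. Define
$$q_0=1,\qquad q_k=q_{k-1}+\frac{\sigma_k^2}{1-\rho_k^2/q_{k-1}},\qquad \lambda_k=\frac{\sigma_k}{q_{k-1}-1+2\sigma_k}\in\,]0,1/2].$$

**Theorem 3.4** (Exact rate of standard methods)

*(a) The standard method with $b_k=x_{k-1}$ and $x_k=(1-\lambda_k)x_{k-1}+\lambda_ky_k$ gives $\|x_N\|^2\le1/q_N$ on every projection problem.*

*(b) If $n\ge N+1$, there are a projection problem and a rule for admissible answers such that every standard method, even a randomized one, has $\|x_N\|^2\ge1/q_N$.*

*(c) We have $1+S_2\le q_N\le1+S_2+\sqrt{2S_2}$.*

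***Proof*** With $r=1/q_{k-1}$, consider the quadratic
$$\chi_k(\lambda)=\big((1-\lambda)^2+2\lambda(1-\lambda)\rho_k\big)r+\lambda^2 .$$
Its minimum over $\mathbb R$ is attained at $\lambda_k$ and equals $r(1-\rho_k^2r)/(1+r-2\rho_kr)=1/q_k$.

(a) By (2), $\langle x_{k-1},y_k\rangle\le\rho_k\|x_{k-1}\|^2$. Hence $\|x_{k-1}\|^2\le r$ implies $\|x_k\|^2\le\chi_k(\lambda_k)$.

(b) Fix $e_0,\dots,e_N$ and put $\bar x_0=a_0=e_0$. Define
$$a_k=\rho_k\bar x_{k-1}+\sqrt{1-\rho_k^2/q_{k-1}}\;e_k,\qquad \bar x_k=(1-\lambda_k)\bar x_{k-1}+\lambda_ka_k .$$
This is the scheme (4) with $p_k=0$ and $v_k=\bar x_{k-1}$. We claim that
$$\|a_k\|=1,\qquad \langle\bar x_k,x\rangle=\|\bar x_k\|^2=1/q_k\quad\text{for }x\in A_k .$$
The claim is clear for $k=0$. Suppose it holds for $k-1$. Then $\|a_k\|=1$ and $\|(1-\lambda)\bar x_{k-1}+\lambda a_k\|^2=\chi_k(\lambda)$. Thus $\|\bar x_k\|^2=1/q_k$ and $\bar x_k\perp a_k-\bar x_{k-1}$. For $i<k$, the vector $a_i-\bar x_{k-1}$ is orthogonal to $\bar x_{k-1}$ and $e_k$, hence to $\bar x_k$. So $\langle\bar x_k,\cdot\rangle$ is constant on $A_k$, which proves the claim.

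In particular, $\|x\|^2\ge1/q_k$ on $A_k$. For $b\in A_{k-1}$ we have $g(b)=2b\in V_{k-1}$ and $\langle b,v_k\rangle=1/q_{k-1}\le\|b\|^2$. Lemma 2.1 therefore applies to every standard call, and $x_N\in A_N$.

(c) Put $\delta_k=q_k-1-\sum_{i\le k}\sigma_i^2$. Then $\delta_0=0$ and, inductively,
$$0\le\delta_k-\delta_{k-1}=\frac{\sigma_k^2\rho_k^2}{q_{k-1}-\rho_k^2}\le\frac{\sigma_k^2}{\delta_{k-1}+\sigma_k}\le\sigma_k .$$
Consequently,
$$\delta_k^2-\delta_{k-1}^2\le\sigma_k^2\,\frac{2\delta_{k-1}+\sigma_k}{\delta_{k-1}+\sigma_k}\le2\sigma_k^2,$$
and $\delta_N\le\sqrt{2S_2}$. □

***Remark 3.2*** (Vanishing accuracies) The optimal dimension-free error on projection problems tends to zero if and only if $\sum\sigma_k=\infty$. For standard methods, the criterion is $\sum\sigma_k^2=\infty$, the condition familiar from weak greedy algorithms [4]. If $\sigma_k=k^{-2/3}$, the worst-case error of standard methods stays bounded away from zero, while the warm-started algorithm has error $O(N^{-1/3})$.

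## 4 Optimal Rates for Pseudo-convex Problems

We begin with the upper bounds, whose proofs are routine. The first is the argument of [3] with explicit constants. The second uses repeated improvement steps, as in [6].

**Lemma 4.1** (Upper bounds) *On $\mathcal P(\mu,d,\theta)$, some standard method has error at most $4\mu d^2/(\theta^2S_2)$. If $S_1\ge1$, some feasible method has error at most $48\mu d^2/(\theta^2S_1)$.*

***Proof*** Let $0<\Delta=f(x)-f^*\le\mu d^2$, and let $y$ answer the call $(g(x),x)$ with accuracy $\sigma$. Then $\xi:=\langle g(x),x-y\rangle\ge\sigma\theta\Delta$. Move to $x+\lambda(y-x)$, where
$$\lambda=\tfrac12\min\{1,\ \xi/(\mu\|y-x\|^2)\}.$$
This is the step of ACGM with $v=2$, $\beta=1/2$ and $\varepsilon_0=\mu$. At a minimizer, $\xi=0$ and we do not move. By (3), the objective decreases by at least
$$\frac{\lambda\xi}2\ge\frac14\min\Big\{\xi,\frac{\xi^2}{\mu d^2}\Big\}\ge\frac{\sigma^2\theta^2\Delta^2}{4\mu d^2}.$$
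Thus $1/\Delta$ increases by at least $\sigma^2\theta^2/(4\mu d^2)$. Summation gives the first bound.

For the second, divide the calls into consecutive blocks, closing a block as soon as its accuracies sum to at least one. Within a block, keep $c_k=g(x)$, and use first $x$ and then the latest answer as the base point. By (2), the last answer has accuracy at least $1-\prod\rho_k\ge1-e^{-1}>1/2$ relative to $x$. Now take the step above. Each complete block has sum below two and the remainder has sum below one. Since $S_1\ge1$, there are at least $S_1/3$ complete blocks. □

The lower bound needs an objective that reveals only one new direction per call. Fix an integer $P\ge1$ and weights $\omega_1,\dots,\omega_N\in\,]0,1]$. Put $t_k=\sum_{i\le k}\omega_i$, with $t_0=0$, and assume that $S:=t_N\ge P^8$. Let
$$W=\sqrt S,\qquad K=S/P,\qquad \eta_k=\omega_k/W .$$
Then $0<\eta_k\le1$ and $1\le P^3W\le K$. Starting from $x_0=0$, $w_0=e_0$ and $p_0=-e_0$, define
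$$w_k=(1-\eta_k)w_{k-1}+\sqrt{\omega_k}\,e_k,\qquad p_k=p_{k-1}-\frac{\sqrt{\omega_k}}W\,e_k,\qquad z_k=p_{k-1}+\frac{1-\eta_k}{\sqrt{\omega_k}}\,e_k .$$
Put $Z_k=\operatorname{conv}\{0,z_1,\dots,z_k\}\subset V_k$, so that $A_k\subseteq Z_k$ in (4). These points and linear forms are a weighted version of the chains used with online linear losses in [12,13].

**Lemma 4.2** (Geometry of the chain)

*(a) $\|w_k\|^2\le W$ and $\|p_k\|^2\le\|p_N\|^2=2$.*

*(b) $\langle w_i,p_N\rangle=-1$ for all $i$. If $x\in Z_k$, then $\langle w_i,x\rangle\le0$ for all $i$, with equality for $i\ge k$.*

*(c) $\langle w_i,w_l-w_k\rangle\ge-(t_l-t_k)$ for all $i$ and all $l\ge k$.*

***Proof*** (a) By induction, $\|w_k\|^2\le(1-\eta_k)W+\omega_k=W$. Also $\|p_k\|^2=1+t_k/S$.

(b) By induction, $\langle w_k,p_k\rangle=-(1-\eta_k)-\eta_k=-1$. Since $w_i\in V_i$, we get $\langle w_i,p_k\rangle=-1$ for $i\le k$ and $\langle w_i,z_k\rangle=-1$ for $i<k$. Direct computation gives $\langle w_k,z_k\rangle=0$. The recursion then gives $\langle w_i,z_k\rangle=0$ for $i>k$.

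(c) The coordinates of $w_i$ are nonnegative. Hence
$$\langle w_i,w_l-w_{l-1}\rangle\ge-\eta_l\langle w_i,w_{l-1}\rangle\ge-\eta_lW=-\omega_l,$$
and we sum these inequalities. □

We now turn the chain into a single smooth objective. For $j=0,\dots,P$, let
$$I_j=\{k\in\{0,\dots,N\}:\lfloor t_k/K\rfloor=j\}.$$
These sets are nonempty because $\omega_k\le K$ and $t_N=PK$. Define
$$\ell_k(x)=1+\langle w_k,x\rangle-\frac{t_k-jK}{16K}\quad(k\in I_j),\qquad L_j=\max_{k\in I_j}\ell_k .$$
As in Guzmán and Nemirovski [18], we smooth these maxima by infimal convolution. For $\kappa>0$, the minimax theorem gives
$$E_{j,\kappa}(x):=\min_y\Big\{L_j(y)+\frac\kappa2\|y-x\|^2\Big\}=\max_\lambda\Big\{\sum_{k\in I_j}\lambda_k\ell_k(x)-\frac1{2\kappa}\Big\|\sum_{k\in I_j}\lambda_kw_k\Big\|^2\Big\},\tag{6}$$
where $\lambda$ now ranges over the probability vectors on $I_j$. This Moreau envelope is convex and has a $\kappa$-Lipschitz gradient [19]. By (6), the gradient equals $\sum\lambda_kw_k$ for any maximizing $\lambda$, and $L_j-W/(2\kappa)\le E_{j,\kappa}\le L_j$.

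We use two levels of smoothing, $M_j=E_{j,32K}$ and $Q_j=E_{j,8W}$. Both lie between $L_j-1/16$ and $L_j$, and their gradients have norm at most $\sqrt W$.

Put $\gamma=6P$ and $\psi(s)=\gamma^{-1}\ln(1+e^{\gamma(s-1/2)})$. This function is positive, increasing and convex, and
$$\psi'\le\gamma\psi,\qquad \psi''\le\gamma^2\psi,\qquad \psi(s)\ge s-\tfrac12,\qquad \psi(1)\le1,\qquad \psi(0)\le e^{-3P}/\gamma.\tag{7}$$
The first two inequalities follow from $u/(1+u)\le\ln(1+u)$ for $u>0$.

With $\Lambda_j=4^{2P-j}$, let $\varphi_1,\dots,\varphi_{2P+4}$ be the following convex functions, where $0\le j\le P$:
$$F_j=\Lambda_j(16M_j-12),\qquad G_j=\Lambda_j\psi(Q_j),\qquad B(x)=e^{\gamma(\sqrt{2+\|x\|^2}-3)},\qquad 1 .$$
The functions $F_j$ hide the unexplored directions. The smoother functions $G_j$ keep the total large wherever $F_j$ matters, which will bound the curvature of its logarithm. The function $B$ bounds the level sets.

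Define $h(x)>0$ and $f(x)$ by
$$\sum_i\Big(\frac{2\varphi_i(x)}{h(x)}-1\Big)_+^2=1,\qquad f(x)=\ln h(x).\tag{8}$$
As a function of $h\in\,]0,2\max_i\varphi_i]$, the sum decreases strictly from $+\infty$ to $0$. So $h$ is well defined, and
$$1\le\max_i\varphi_i\le h<2\max_i\varphi_i.\tag{9}$$

**Lemma 4.3** (Pseudo-convexity and smoothness) *The function $h$ is convex, and $f$ is pseudo-convex on $\mathbb R^n$. The gradient of $f$ is $C_0K$-Lipschitz on $\mathbb R^n$, where $C_0\ge1$ is an absolute constant.*

***Proof*** The set $T=\{u:\sum_i(2u_i-1)_+^2\le1\}$ is convex and is preserved when coordinates are decreased. For $s>0$, we have $h(x)\le s$ if and only if $(\varphi_i(x))_i\in sT$. Since each $\varphi_i$ is convex, $h$ has a convex epigraph.

Put $\nu_i=(2\varphi_i/h-1)_+$ and $\nu=\sum_i\nu_i\ge1$. Then $\sum_i\nu_i\varphi_i/h=(1+\nu)/2$. The implicit function theorem shows that $h\in C^1$ and
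$$g=\frac{\nabla h}h=\sum_i\pi_i\frac{\nabla\varphi_i}h,\qquad \pi_i=\frac{2\nu_i}{1+\nu},\qquad \sum_i\pi_i\le2.\tag{10}$$
If $\langle g(x),y-x\rangle\ge0$, then $h(y)\ge h(x)$ by convexity. Thus $f$ is pseudo-convex.

Restrict all functions to a line traversed at unit speed, and denote derivatives along it by primes. The quantities in (10) are locally Lipschitz, so it suffices to bound $\|g'\|$ at points where all of them are differentiable. Call $i$ *active* if $\nu_i>0$, that is, if $\varphi_i>h/2$. For an inactive index, the nonnegative functions $\nu_i$ and $\pi_i$ vanish together with their derivatives.

We claim that every active index satisfies
$$\|\nabla\varphi_i\|\le\Gamma h,\qquad \|(\nabla\varphi_i)'\|\le CKh,\qquad\text{where }\Gamma=CP\sqrt W\tag{11}$$
and $C$ is absolute. For $G_j$, the inequalities (7) bound the two norms by $\gamma\sqrt W\,G_j$ and $(\gamma^2+8\gamma)WG_j$. For $B$, the bounds are $\gamma B$ and $(\gamma^2+\gamma)B$. Since $G_j,B\le h$ and $P^2W\le K$, these imply (11). The constant function is trivial.

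For $F_j$, the bounds are $16\Lambda_j\sqrt W$ and $512\Lambda_jK$. If $F_j$ is active, then $F_j>0$. Hence $M_j>3/4$, $Q_j>11/16$, and
$$h\ge G_j\ge3\Lambda_j/16.$$
This proves (11) in the remaining case.

Now (10) gives $|h'|\le2\Gamma h$. For active $i$, we get $|\nu_i'|=2|\varphi_i'/h-\varphi_ih'/h^2|\le6\Gamma$. Since $\nu\ge1$,
$$\sum_i|\pi_i'|\le2\sum_i|\nu_i'|\le12(2P+4)\Gamma .$$
Differentiating (10), we conclude that
$$\|g'\|\le12(2P+4)\Gamma^2+2CK+4\Gamma^2=O(P^3W+K)=O(K).\qquad\square$$

**Lemma 4.4** (Information available on the chain) *If $x\in Z_k$, then $f(x)\ge P$ and $g(x)\in V_k$. Moreover, $f(x)$ and $g(x)$ do not depend on the choice of $e_{k+1},\dots,e_N$.*

***Proof*** Let $k\in I_j$. By Lemma 4.2(b), $L_i(x)\le1$ for all $i$, and $L_j(x)\ge\ell_k(x)\ge15/16$. Hence $M_j(x)\ge14/16$ and
$$h(x)\ge F_j(x)\ge2\Lambda_j\ge2\cdot4^P.$$
In particular, $f(x)\ge P$.

We have $G_i(x)\le\Lambda_j$ for $i\ge j$, and $F_i(x)\le4\Lambda_i\le\Lambda_j$ for $i>j$. So these functions are inactive at $x$. The gradients of $F_i$ and $G_i$ with $i<j$ lie in $V_k$, and $\nabla B(x)$ is a multiple of $x$.

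It remains to consider $F_j$. Let $\lambda$ be a maximizer in (6) with $\kappa=32K$, and put $\bar w=\sum\lambda_iw_i$. Take $l\in I_j$ with $l>k$. By Lemma 4.2(b) and (c), the partial derivative of the maximized function in $\lambda_l$, minus that in $\lambda_k$, is
$$\ell_l(x)-\ell_k(x)-\frac{\langle\bar w,w_l-w_k\rangle}{32K}\le-\frac{t_l-t_k}{16K}+\frac{t_l-t_k}{32K}<0 .$$
Hence $\lambda_l=0$. Thus $\nabla F_j(x)\in V_k$, and $g(x)\in V_k$ by (10).

Two choices of $e_{k+1},\dots,e_N$ differ by an orthogonal map $U$ that fixes $V_k$ pointwise. This map changes $f$ into $f\circ U^{-1}$. The new value at $x$ is $f(x)$, and the new gradient is $Ug(x)=g(x)$. □

**Lemma 4.5** (Level sets and the constant $\theta$)

*(a) $\min_{\mathbb R^n}f=f(p_N)=0$.*

*(b) If $f(x)\le f(0)$, then $\|x\|^2\le14$.*

*(c) Let $x\in\operatorname{conv}(Z_N\cup\{p_N\})$ and $\|x\|^2\le15$. Then $f(x)\le8P$, and $\langle g(x),x-x^*\rangle\ge f(x)/(9P)$ whenever $f(x^*)=0$.*

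***Proof*** (a) At $p_N$, all $L_j$ are nonpositive. Hence $F_j<0$, $G_j\le16^Pe^{-3P}/\gamma<1/2$ and $B=e^{-\gamma}<1/2$. So $h(p_N)=1$, which is the least possible value by (9).

(b) On $\operatorname{conv}(Z_N\cup\{p_N\})$ we have $L_j\le1$, and thus $F_j,G_j\le4\cdot16^P$. As $B(0)<1$, it follows that $h(0)<8\cdot16^P<e^\gamma$. If $f(x)\le f(0)$, then $B(x)<e^\gamma$, which gives $\|x\|^2<14$.

(c) Here $B(x)\le e^{6P(\sqrt{17}-3)}\le e^{7P}$. Together with the bound on $F_j$ and $G_j$, this gives $h(x)\le2e^{7P}\le e^{8P}$. By convexity of $h$,
$$\langle g(x),x-x^*\rangle\ge\frac{h(x)-1}{h(x)}=1-e^{-f(x)}\ge\frac{f(x)}{1+f(x)}\ge\frac{f(x)}{9P}.\qquad\square$$

**Theorem 4.1** (Optimal dependence on $\theta$ and the accuracies) *There is an absolute constant $c_0>0$ with the following property. Consider either*

*(a) deterministic feasible methods, with $S=S_1$ and $n\ge2N+1$, or*

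*(b) standard methods, possibly randomized, with $S=S_2$ and $n\ge N+1$.*

*If $S\ge\theta^{-8}$, then the best worst-case error $\mathcal E$ of these methods on $\mathcal P(\mu,d,\theta)$ satisfies*
$$c_0\,\frac{\mu d^2}{\theta^2S}\le\mathcal E\le48\,\frac{\mu d^2}{\theta^2S}.$$
*The lower bound holds for polytopes and for objectives that are pseudo-convex with a $2\mu$-Lipschitz gradient on all of $\mathbb R^n$. In case (b), it holds for every outcome of the randomization.*

***Proof*** The upper bound is Lemma 4.1. Rescaling $x$ and $f$ preserves $\theta$, the two classes of methods, and the ratio of the error to $\mu d^2$. So it suffices to prove the lower bound for one pair $(\mu,d)$ of our choice.

Suppose first that $\theta>1/9$. Projection problems belong to $\mathcal P(1,2,\theta)$. Since $S\ge1$, Theorems 3.2 and 3.4 give an error of at least $1/(4S)$. This is at least $\mu d^2/(1296\,\theta^2S)$.

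Now let $\theta\le1/9$ and $P=\lfloor1/(9\theta)\rfloor$. Then $P\ge1/(18\theta)$ and $S\ge P^8$. We use the objective (8) and the set (4). By Lemma 4.2(a),
$$\|a_k\|^2\le\|\rho_kv_k+\sigma_kp_{k-1}\|^2+\frac{\sigma_k^2}{\omega_k}\le\rho_k\|v_k\|^2+2\sigma_k+\frac{\sigma_k^2}{\omega_k}.\tag{12}$$

In case (a), take $\omega_k=\sigma_k$ and $v_k=b_k$. At the $k$th call, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1},c_1,\dots,c_k$, and answer as in Lemma 2.1. By Lemma 4.4, the values and gradients on $H_k\subseteq Z_k$ are determined before the later vectors are chosen. The simulated run is therefore a run on the final problem with admissible answers. Induction in (12) gives $\|a_k\|^2\le3$.

In case (b), take $\omega_k=\sigma_k^2$, fix the vectors $e_k$ in advance, and let $v_k$ minimize $f$ over $A_{k-1}$. This problem does not depend on the method. For $b\in A_{k-1}$, Lemma 4.4 gives $g(b)\in V_{k-1}$, and convexity of $h$ gives
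$$\langle g(b),v_k-b\rangle\le\frac{h(v_k)-h(b)}{h(b)}\le0 .$$
Thus Lemma 2.1 applies to every standard call. Since $f(v_k)\le f(0)$, Lemma 4.5(b) and (12) give $\|a_k\|^2\le15$.

In both cases, $p_N\in D\subseteq\operatorname{conv}(Z_N\cup\{p_N\})$ and $\|x\|^2\le15$ on $D$. Take $d=8$ and $\mu=C_0K$. Since $1/(9P)\ge\theta$ and $8P\le\mu d^2$, Lemmas 4.3 and 4.5 show that the problem belongs to $\mathcal P(\mu,d,\theta)$, with $f^*=0$. Finally, $x_N\in Z_N$, so Lemma 4.4 gives
$$f(x_N)-f^*\ge P=\frac{\mu d^2P^2}{64\,C_0S}\ge\frac{1}{64\cdot18^2\,C_0}\cdot\frac{\mu d^2}{\theta^2S}.\qquad\square$$

## 5 Conclusions

In high dimension and for large $N$, no step-size rule or corrective step can improve the order $\theta^{-2}\sigma^{-2}N^{-1}$ of ACGM on $\mathcal P(\mu,d,\theta)$. Starting the linear solver from its previous answer removes one factor $\sigma^{-1}$, and no deterministic feasible method improves the order further. On projection problems, a call of accuracy $\sigma$ is worth exactly $\sigma/(2-\sigma)$ exact calls.

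We have not determined the sharp constant for $\mathcal P(\mu,d,\theta)$ or the optimal rate when $S<\theta^{-8}$. Our lower bound in $\theta$ does not cover methods that evaluate the objective outside the convex hull of the points obtained.
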